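# Prepivoted Inference for Nonparametric Regression and Regression-Discontinuity Designs When the Bias Has an Unknown Limiting Shape

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cavaliere, Gonçalves, Nielsen and Zanelli show that a prepivoted bootstrap interval for a regression function has asymptotically exact coverage at bandwidths for which the smoothing bias is not negligible. Like robust bias correction, their result requires the leading approximation error to be a polynomial of known degree. We replace this requirement by the condition that the error, once rescaled by a regularly varying function of positive index, converges to some continuous non-polynomial shape. Both the shape and its order are unknown, so kinks, cusps and logarithmic singularities are allowed. For independent observations and regularly varying designs in any dimension, we construct a prepivoted interval with asymptotically exact coverage whenever the bias is at most of the order of the standard deviation. Its length is within any prescribed factor of that of the infeasible interval that knows the bias. A data-driven bandwidth preserves exact coverage and attains the rate that balances bias and variance, with no logarithmic loss. In a Gaussian model we also show that the bias cannot be consistently estimated throughout this class, and that no interval combines exact coverage with that rate if convergence of the shape is relaxed to an arbitrarily small oscillation. All coverage results are pointwise in the data generating process.

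**Keywords:** Nonparametric regression; Bootstrap; Prepivoting; Asymptotic bias; Regular variation; Regression-discontinuity.

## 1 Introduction

A local polynomial estimator tuned for accuracy has a bias of the same order as its standard deviation, and confidence intervals (CIs) must take this into account. The standard solution in regression-discontinuity (RD) designs is the robust bias correction (RBC) of Calonico et al. (2014, 2018), extended to multivariate scores by Cattaneo et al. (2026).

Cavaliere, Gonçalves, Nielsen and Zanelli (henceforth CGNZ) propose an alternative based on prepivoting (Beran, 1987; Cavaliere et al., 2024). Their main result, Theorem 3.2, shows that a modified local linear bootstrap gives asymptotically exact coverage at interior and boundary points. For the usual kernels, their interval is 14% to 17% shorter than the RBC interval. The theorem assumes three continuous derivatives and a bandwidth $h=O(n^{-1/5})$. The revised version (Cavaliere et al., 2026) treats any odd polynomial order $p$, assuming a Hölder continuous derivative of order $p+1$.

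These methods need not estimate the size of the bias consistently, but they must know its form: the error of the local approximation has to be, to first order, a polynomial of degree $p+1$. At a kink or a fractional power they generally lose their coverage, even if the bandwidth is of the right order for that singularity.

The literature on unknown smoothness mostly works with bounds on the bias. The bound may be supplied by the researcher (Armstrong and Kolesár, 2020), or inferred from the data (Schennach, 2020). Under self-similarity conditions it can be carried from coarse scales to fine ones; see Picard and Tribouley (2000), Giné and Nickl (2010), Bull (2012) and Armstrong (2021). The resulting intervals and bands are either widened by the bound, and so conservative, or make the bias negligible at a cost in rate. Many of them are valid uniformly over a class of functions. Our results, like the theorem of CGNZ, hold for each fixed data generating process (DGP).

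We propose to learn the *shape* of the approximation error at a coarse scale, shrink it to the estimation window, and use it as one extra regressor in the bootstrap DGP. Its amplitude is fitted inside the window. That fit remains noisy in the limit, and prepivoting accounts for the noise. We call this scheme the rescaled shape (RS) bootstrap.

Several ingredients have precedents. Oversmoothed bootstrap pilots go back to Härdle and Marron (1991). In extreme value theory, Gomes and Martins (2002) estimate the exponent of a bias at a coarser level than its amplitude, and our shape condition is a multivariate relative of the second-order regular variation of de Haan and Stadtmüller (1996). Chernozhukov and Shi (2026) debias regression functionals along one learned direction. Gaïffas (2005) studies estimation under regularly varying designs and smoothness. Our bandwidth rule is a stopping rule in the spirit of Lepski (1990).

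We make three contributions.

1. We extend the theorem of CGNZ to regression functions with an unknown limiting shape of any positive order, and to regularly varying designs in any dimension, for bandwidths that keep the ratio of bias to standard deviation bounded (Theorem 3.1). Their setting is a special case. In it, our interval is asymptotically shorter than theirs for the triangular and Epanechnikov kernels.
2. Under the shape condition, we remove the need to know the right order of the bandwidth. A data-driven choice gives exact coverage at the rate that balances bias and variance (Theorem 3.2). For a scalar regressor with a positive continuous density, one procedure is then asymptotically exact for every function that is Hölder at the point and definable in an o-minimal structure (Corollary 3.2).
3. We establish two limits in a Gaussian model (Theorem 3.3). Under our condition the bias cannot always be consistently estimated, so no bootstrap is valid throughout the class in the standard sense. Moreover, convergence of the shape cannot be weakened to a small oscillation.

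The price is a pilot radius and a tolerance, which the method of CGNZ does not need. The results are asymptotic, and we make no claim about performance in moderate samples.

Section 2 reviews prepivoting and explains why existing corrections fail without smoothness. Section 3 contains the main results, Section 4 treats RD designs, and Section 5 concludes. Proofs are in the Appendix.

### Notation

Fix a norm $|\cdot|$ on $\mathbb R^d$. Let $\mathbb B$ be its closed unit ball and $\mathbb A:=\{u:1/2<|u|\le1\}$. For vectors indexed by observations, $\|\cdot\|$ is the Euclidean norm. For an integer $p\ge0$, $\mathcal P$ is the space of polynomials of degree at most $p$, and $\mathcal P_0$ is the subspace vanishing at zero. The vector $Z(u)$ lists the monomials in $\mathcal P$, starting with $1$.

A positive measurable function $A$ is *regularly varying* with index $\beta$ if $A(tr)/A(r)\to t^\beta$ as $r\downarrow0$, for each $t>0$. In that case $\log A(r)/\log r\to\beta$ (Bingham et al., 1987, Section 1.3). We write $\Phi$ for the standard normal cdf, $q_\alpha:=\Phi^{-1}(1-\alpha/2)$ for $\alpha\in(0,1)$, and $\Delta(CI)$ for the length of an interval. "With probability approaching one" is abbreviated as wpa1.

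## 2 Prepivoting and the Shape of the Bias

Let $\hat g_n(x)=\sum_iw_iy_i$ estimate $g(x)=\mathbb E[y_i|x_i=x]$, and let $T_n:=\hat g_n(x)-g(x)$. We do not scale $T_n$, because its rate is unknown. Let $\hat L_n$ be the conditional cdf of a bootstrap analogue $T_n^*$, and let $\hat H_n$ estimate the cdf of the bootstrap p-value $\hat L_n(T_n)$. The prepivoted interval is

$$\widetilde{CI}:=\Big[\hat g_n(x)-\hat L_n^{-1}\big(\hat H_n^{-1}(1-\alpha/2)\big),\ \hat g_n(x)-\hat L_n^{-1}\big(\hat H_n^{-1}(\alpha/2)\big)\Big].\tag{2.1}$$

Suppose that, given the data, $T_n^*\sim N(\sum_ic_iy_i,\hat v_w^2)$. Here $c$ is a vector of weights and $\hat v_w^2:=\sum_iw_i^2\hat\varepsilon_i^2$ for some residuals $\hat\varepsilon_i$. Put

$$a:=w-c,\qquad \hat v^2:=\sum_ia_i^2\hat\varepsilon_i^2,\qquad \hat H_n(t):=\Phi\big(\Phi^{-1}(t)\,\hat v_w/\hat v\big).$$

Substitution gives, as in Theorem 2.1 of Cavaliere et al. (2026),

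$$\widetilde{CI}=\Big[\sum_ia_iy_i\pm q_\alpha\hat v\Big].\tag{2.2}$$

If the weights do not depend on the errors that they multiply, coverage tends to $1-\alpha$ provided that

$$\text{(a)}\quad \frac{\max_i|a_i|}{\|a\|}\xrightarrow{p}0,\qquad\qquad \text{(b)}\quad \frac{\sum_ia_ig(x_i)-g(x)}{\|a\|}\xrightarrow{p}0;\tag{2.3}$$

see Lemma B.4. RBC and CGNZ obtain (b) by making $a$ reproduce polynomials of degree $p+1$.

To see what happens for other shapes, let $x_i$ be uniform on $[0,1]$, $x=0$, $g(t)=t^\beta$ and $h=n^{-1/(2\beta+1)}$. If $a$ has a fixed, bounded and compactly supported equivalent kernel $\mathsf a$, the limit in (b) is a nonzero multiple of $\int\mathsf a(u)u^\beta du$. This integral is analytic in $\beta>-1$ and equals one at $\beta=0$. Its zeros are therefore isolated, and the interval undercovers for every other $\beta$. For local linear RBC with the uniform kernel and equal bandwidths, the integral is

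$$\frac{3(\beta-1)(\beta-2)}{(\beta+1)(\beta+2)(\beta+3)}.$$

We will instead let the weights depend on responses observed outside the estimation window.

## 3 Main Results

Section 3.1 states the assumptions. Sections 3.2 and 3.3 treat the RS bootstrap with a given and a data-driven bandwidth, respectively. Section 3.4 compares lengths, and Section 3.5 gives the impossibility results.

### 3.1 Setup and assumptions

Let $(y_i,x_i)\in\mathbb R\times\mathbb R^d$, $i=1,\dots,n$, be i.i.d., with

$$y_i=g(x_i)+\varepsilon_i,\qquad \mathbb E[\varepsilon_i|x_i]=0,\qquad \mathbb V[\varepsilon_i|x_i]=\sigma^2(x_i).$$

Fix a point $x$ in the support $\mathbb S$ of $x_i$, and define

$$u_i(r):=\frac{x_i-x}{r},\quad I(r):=\{i:|x_i-x|\le r\},\quad N(r):=\#I(r),\quad m(r):=\mathbb P(|x_i-x|\le r).$$

The local polynomial estimator with kernel $K$ and bandwidth $h$ has weights

$$w_i:=e_1'\Big(\sum_jK(u_j(h))Z(u_j(h))Z(u_j(h))'\Big)^{-1}Z(u_i(h))K(u_i(h)),$$

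where $e_1:=(1,0,\dots,0)'$. They satisfy $\sum_iw_i\pi(x_i-x)=\pi(0)$ for all $\pi\in\mathcal P$.

**Assumption 1** *The functions $g$ and $\sigma^2$ are continuous at $x$, and $\sigma^2(x)>0$. Moreover, $\mathbb E[\varepsilon_i^2\mathbb I_{\{|\varepsilon_i|>M\}}|x_i=t]\to0$ as $M\to\infty$, uniformly for $t$ near $x$.*

**Assumption 2** *(i) The function $m$ is regularly varying with index $\gamma\in(0,\infty)$, and the law of $u_i(r)$ given $|x_i-x|\le r$ converges weakly to some $\nu$ as $r\downarrow0$. (ii) The kernel $K\ge0$ is bounded, $\nu$-a.e. continuous and zero outside $\mathbb B$, and $\int KZZ'd\nu$ is nonsingular.*

Part (i) allows interior points, boundary points and corners. It also allows densities that vanish or diverge like a power at $x$. Neither $\gamma$ nor $\nu$ needs to be known.

**Assumption 3** *There are a regularly varying function $A$ with index $\beta\in(0,\infty)$, polynomials $\pi_r\in\mathcal P_0$, and a continuous function $\Psi:\mathbb B\to\mathbb R$ with $\Psi(0)=0$, such that*

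$$\delta(r):=\sup_{u\in\mathbb B:\ x+ru\in\mathbb S}\left|\frac{g(x+ru)-g(x)-\pi_r(u)}{A(r)}-\Psi(u)\right|\to0\quad\text{as }r\downarrow0.\tag{3.1}$$

*On $\mathbb A$, the function $\Psi$ is not $\nu$-a.e. equal to an element of $\mathcal P$.*

None of $A$, $\beta$ and $\Psi$ needs to be known. For examples, take $p=1$ and an interior point $x=0$ with a positive continuous density. The classical case is $A(r)=r^2$ and $\Psi(u)=g''(0)u^2/2$, with $g''(0)\neq0$. The assumption also holds for $|t|^\beta$ with any $\beta>0$, for $t^2\log|t|$, and for $\max(t_1,t_2)$ when $d=2$.

No shape is needed when the approximation error is negligible. We say that $g$ is *flat at the radii $r_n$* if, for some $\pi\in\mathcal P_0$,

$$\sqrt{nm(r_n)}\ \sup_{t\in\mathbb S:\ |t-x|\le r_n}|g(t)-g(x)-\pi(t-x)|\to0.\tag{3.2}$$

### 3.2 RS bootstrap

Choose $b=b_n\to0$ with $\log b/\log n\to0$, for example $b=1/\log n$. Let $k:=\lceil\sqrt n\rceil$.

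**Step 1: learn the shape.** On the pilot set $P:=I(b)\setminus I(b^2)$, regress $y_i$ on $Z(u_i(b))$ by least squares, with residuals $\hat e_i$. For $u\in\mathbb B$, let $\bar e(u)$ be the average of $\hat e_i$ over the $k$ indices in $P$ whose $u_i(b)$ are nearest to $u$, breaking ties by index. Define

$$\hat\Psi(u):=\bar e(u)-\bar e(0).$$

**Step 2: rescale it.** For a window radius $\rho\in[h,b^2]$, put $\psi_i:=\hat\Psi(u_i(\rho))$ for $i\in I(\rho)$. Let $\tilde\psi$ be the residual from regressing $\psi_i$ on $Z(u_i(\rho))$ over $I(\rho)$. Call $\rho$ *admissible* if

$$\tilde\psi\ne0\qquad\text{and}\qquad\max_i|\tilde\psi_i|\le N(h)^{-1/8}\|\tilde\psi\|.$$

**Step 3: resample.** Regress $y_i$ on $(Z(u_i(\rho)),\psi_i)$ over $I(\rho)$, omitting $\psi_i$ if $\rho$ is not admissible. Let $\hat y_i$ be the fitted values and $\hat\theta$ the intercept. Since $\hat\Psi(0)=0$, the intercept is the fitted value at $x$. With $\hat\varepsilon_i:=y_i-\hat g_n(x)$ and independent standard normal $e_i^*$, set

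$$y_i^*:=\hat y_i+\hat\varepsilon_ie_i^*,\qquad T_n^*:=\sum_iw_iy_i^*-\hat\theta.$$

By the Frisch–Waugh–Lovell theorem, $T_n^*$ has the form considered in Section 2, with

$$c_i=\Big(\sum_jw_j\psi_j\Big)\frac{\tilde\psi_i}{\|\tilde\psi\|^2},\qquad i\in I(\rho),\tag{3.3}$$

or $c=0$ if $\psi$ is omitted. The prepivoted interval is therefore (2.2), and no simulation is required. The weights $a=w-c$ always reproduce $\mathcal P$. When $\psi$ is included, they also satisfy $\sum_ia_i\psi_i=0$. If $\#P<k$ or a polynomial design matrix in these steps is singular, we report the real line; this has vanishing probability in all results below.

To choose the window, fix a tolerance $\eta\in(0,1)$. Among $\rho=\lambda h$ with $\lambda\in\{1,2,4,\dots\}$ and $\lambda\le\log n$, take the smallest admissible value for which $\|c\|\le\eta\|w\|$. If there is none, take $\rho=h$ and omit $\psi$. Denote the resulting interval by $\widetilde{CI}_{RS}$.

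Our benchmark is the infeasible interval $CI_{or}$ that subtracts the true conditional bias from $\hat g_n(x)$. Its length is $2q_\alpha\sigma(x)\|w\|$.

**Theorem 3.1** *Let Assumptions 1 and 2 hold. Let $h$ be nonrandom, with $nm(h)\to\infty$ and $h=O(n^{-\epsilon})$ for some $\epsilon>0$. Suppose that either*

*(i) Assumption 3 holds and $\sqrt{nm(h)}A(h)=O(1)$; or*

*(ii) $g$ is flat at the radii $h\log n$.*

*Then*

$$\mathbb P\big(g(x)\in\widetilde{CI}_{RS}\big)\to1-\alpha\qquad\text{and}\qquad\left|\frac{\Delta(\widetilde{CI}_{RS})}{\Delta(CI_{or})}-1\right|\le\eta+o_p(1).$$

In the classical local linear case, the bandwidth condition in (i) is $nh^5=O(1)$. The next corollary shows that the theorem covers the smooth setting of CGNZ and of their revision, including points where the leading derivative vanishes.

**Corollary 3.1** *Let $d=1$, let $\mathbb S$ be an interval, and let $x_i$ have a density that is positive and continuous at $x$ relative to $\mathbb S$. Let Assumptions 1 and 2(ii) hold, and let $g^{(p+1)}$ be Hölder continuous near $x$. If $nh\to\infty$ and $nh^{2p+3}=O(1)$, the conclusions of Theorem 3.1 hold, whether $x$ is an interior or a boundary point.*

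### 3.3 Data-driven bandwidth

The bandwidth condition in Theorem 3.1(i) involves the unknown $A$. We now select the bandwidth by moving toward $x$ through disjoint shells until the shape is no longer visible. The interval then uses only the responses that the search has not reached.

Choose a nonrandom starting radius $r_0\le b^2$, and put $r_j:=2^{-j}r_0$. On the shell $J_j:=I(r_j)\setminus I(r_{j+1})$, let $\tilde\psi^{(j)}$ be the residual from regressing $\hat\Psi(u_i(r_j))$ on $Z(u_i(r_j))$. Define

$$t_j:=\frac{\sum_{i\in J_j}\tilde\psi_i^{(j)}y_i}{\|\tilde\psi^{(j)}\|},\qquad \hat\sigma^2:=\frac1{\#P}\sum_{i\in P}\hat e_i^2,\qquad \hat\jmath:=\min\{j\ge0:|t_j|\le2\hat\sigma\},$$

with $t_j:=0$ if the shell is empty or $\tilde\psi^{(j)}=0$. Let $\widetilde{CI}_{ad}$ be the interval given by Steps 1–3 with $h=\rho=r_{\hat\jmath+1}$.

**Theorem 3.2** *Let Assumptions 1 and 2 hold, and let $nm(r_0)\to\infty$. If Assumption 3 holds, or if $g$ is flat at the radii $r_0$, then*

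$$\mathbb P\big(g(x)\in\widetilde{CI}_{ad}\big)\to1-\alpha.$$

*Under Assumption 3, let $h^\circ$ be the largest $r_j$ with $\sqrt{nm(r_j)}A(r_j)\le1$. Then $\sqrt{nm(h^\circ)}\,\Delta(\widetilde{CI}_{ad})$ and its reciprocal are both $O_p(1)$.*

**Remark 3.1** Under Assumption 3 one can always take $r_0=b^2$. Then $\sqrt{nm(r_0)}A(r_0)=n^{1/2+o(1)}$, so $h^\circ$ balances the approximation error and the standard deviation. If $A(r)\asymp r^\beta$ and $m(r)\asymp r^\gamma$, the length is of exact order $n^{-\beta/(2\beta+\gamma)}$. This holds for all $\beta,\gamma>0$, and the procedure uses no bound on either.

Assumption 3 is close to automatic for functions of one variable that are given by a formula. The precise notion is definability in an o-minimal expansion of the real field (van den Dries, 1998). It covers all functions built from constants and the identity by finitely many arithmetic operations, real powers, exponentials, logarithms, maxima, and analytic functions restricted to compact boxes (van den Dries et al., 1994).

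**Corollary 3.2** *Let $d=p=1$, let the design be as in Corollary 3.1, and let Assumptions 1 and 2(ii) hold. Suppose that $g$ is definable near $x$ in an o-minimal expansion of the real field, and that $|g(t)-g(x)|=O(|t-x|^\kappa)$ for some unknown $\kappa>0$. If $r_0=n^{-\epsilon}$ for any fixed $\epsilon\in(0,1)$, then $\mathbb P(g(x)\in\widetilde{CI}_{ad})\to1-\alpha$.*

### 3.4 Efficiency considerations

In the setting of Corollary 3.1 with $p=1$, the oracle, CGNZ and RBC intervals have asymptotic length $2q_\alpha\{\mathcal K\sigma^2(x)/(nhf(x))\}^{1/2}$, where $f$ is the design density. For the oracle, $\mathcal K$ is the integral of the squared local linear equivalent kernel. The other two constants in Table 1 are taken from Table 1 of CGNZ.

**Table 1: Variance constants and relative lengths**

| Kernel | Point | $\mathcal K_{or}$ | $\mathcal K_{CGNZ}$ | $\mathcal K_{RBC}$ | Oracle/CGNZ length | Oracle/RBC length |
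|---|---|---|---|---|---|---|
| Triangular | Interior | 0.67 | 0.95 | 1.33 | 0.84 | 0.71 |
| Epanechnikov | Interior | 0.60 | 0.85 | 1.25 | 0.84 | 0.69 |
| Triangular | Boundary | 4.80 | 7.18 | 10.29 | 0.82 | 0.68 |
| Epanechnikov | Boundary | 4.50 | 6.80 | 9.82 | 0.81 | 0.68 |

With $\eta=0.05$ and the same $h$, the interval $\widetilde{CI}_{RS}$ is thus asymptotically at least 11% shorter than that of CGNZ, and at least 25% shorter than RBC, in these four cases. The gain comes from fitting the bias on a window wider than $h$, and it says nothing about higher-order coverage error. It does show that the weaker assumptions cost no first-order length when $g$ is smooth.

### 3.5 Limits to further improvement

Consider the model with $x_i$ uniform on $[0,1]$, $\varepsilon_i\sim N(0,1)$ independent of $x_i$, $x=0$, $p=1$ and $h=h_n=n^{-1/5}$. Let $K$ satisfy Assumption 2(ii). For $\zeta\in(0,1)$, define

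$$\mathcal F_\zeta:=\{g\in C^1[0,1]:\ g'\text{ is absolutely continuous and }|g''-1|\le\zeta\text{ a.e.}\}.$$

With $A(r)=r^2$, $\Psi(u)=u^2/2$ and $\pi_r(u)=g'(0)ru$, every $g\in\mathcal F_\zeta$ has $\delta(r)\le\zeta/2$. Let $B_n:=\sqrt{nh}\,(\sum_iw_ig(x_i)-g(0))$ be the scaled bias.

**Theorem 3.3** *In this model, the following hold for every $\zeta\in(0,1)$.*

*(i) No estimator $\hat B_n$ satisfies $\hat B_n-B_n\xrightarrow{p}0$ for every $g\in\mathcal F_\zeta$ that obeys Assumption 3.*

*(ii) Suppose that a sequence of intervals, possibly randomized, satisfies $\mathbb P_g(g(0)\in CI_n)\to1-\alpha$ for each $g\in\mathcal F_\zeta$. Then there is a $g\in\mathcal F_\zeta$ such that*

$$\liminf_n\mathbb P_g\big(n^{2/5}\Delta(CI_n)>M\big)\ge(1-\alpha)/2\qquad\text{for every }M.$$

If a bootstrap consistently estimated the conditional law of $\sqrt{nh}T_n$, its median would estimate $B_n$. By (i), no bootstrap does so throughout the class on which Theorem 3.1 shows prepivoting to be valid.

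By (ii), the condition $\delta(r)\to0$ cannot be replaced by a small fixed bound on $\delta(r)$, even when $A$ and $\Psi$ are known. This concerns exact coverage. Conservative intervals of length $O_p(n^{-2/5})$ do exist on $\mathcal F_\zeta$ (Armstrong and Kolesár, 2020).

## 4 Application to (Sharp) Regression-Discontinuity Designs

Let treatment be assigned when $x_i$ belongs to a known set $\mathcal T_1\subset\mathbb R^d$, with complement $\mathcal T_0$. Let $g_s$ be the regression function on $\mathcal T_s$, extended by continuity to a point $x$ of the common boundary. The parameter is $\tau:=g_1(x)-g_0(x)$. The usual design has $d=1$ and $\mathcal T_1=[x,\infty)$.

Apply either construction of Section 3 on each side, restricting $\mathbb S$, $I(r)$ and the event defining $m(r)$ to $\mathcal T_s$. This gives weights $a^{(s)}$ and variance estimates $\hat v_s^2$. Define

$$\widetilde{CI}_{srd}:=\Big[\sum_i\big(a_i^{(1)}-a_i^{(0)}\big)y_i\ \pm\ q_\alpha\big(\hat v_0^2+\hat v_1^2\big)^{1/2}\Big].$$

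**Corollary 4.1** *Suppose that each side satisfies the hypotheses of Theorem 3.1 or Theorem 3.2, according to the construction used on that side. Then $\mathbb P(\tau\in\widetilde{CI}_{srd})\to1-\alpha$.*

The two sides may have different shapes, orders, design indices and rates. For example, the untreated mean may be smooth while the treated mean rises like the square root of the distance to the cutoff.

## 5 Conclusion

Exact prepivoted inference with a non-negligible bias does not require a Taylor expansion of known order. Under a regularly varying design, it is enough that the approximation error has a limiting shape of positive order. The shape can be learned at a coarse scale. Its amplitude cannot always be learned, and prepivoting makes this unnecessary. Because the pilot must operate at a much coarser scale than the estimator, the finite-sample choice of $b$ is an important question that we have not addressed.

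## References

Armstrong, T. B. (2021): Adaptation bounds for confidence bands under self-similarity. *Bernoulli* 27, 1348–1370.

Armstrong, T. B., and Kolesár, M. (2020): Simple and honest confidence intervals in nonparametric regression. *Quantitative Economics* 11, 1–39.

Beran, R. (1987): Prepivoting to reduce level error of confidence sets. *Biometrika* 74, 457–468.

Bingham, N. H., Goldie, C. M., and Teugels, J. L. (1987): *Regular Variation*. Cambridge University Press.

Bull, A. D. (2012): Honest adaptive confidence bands and self-similar functions. *Electronic Journal of Statistics* 6, 1490–1516.

Calonico, S., Cattaneo, M. D., and Farrell, M. H. (2018): On the effect of bias estimation on coverage accuracy in nonparametric inference. *Journal of the American Statistical Association* 113, 767–779.

Calonico, S., Cattaneo, M. D., and Titiunik, R. (2014): Robust nonparametric confidence intervals for regression-discontinuity designs. *Econometrica* 82, 2295–2326.

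Cattaneo, M. D., Titiunik, R., and Yu, R. (2026): Estimation and inference in boundary discontinuity designs: location-based methods. arXiv:2505.05670.

Cavaliere, G., Gonçalves, S., Nielsen, M. Ø., and Zanelli, E. (CGNZ): Improved inference for nonparametric regression and regression-discontinuity designs. Job market paper version.

Cavaliere, G., Gonçalves, S., Nielsen, M. Ø., and Zanelli, E. (2024): Bootstrap inference in the presence of bias. *Journal of the American Statistical Association* 119, 2908–2918.

Cavaliere, G., Gonçalves, S., Nielsen, M. Ø., and Zanelli, E. (2026): Improved inference for nonparametric regression and regression-discontinuity designs. Revised version, arXiv:2512.00566.

Chernozhukov, V., and Shi, C. (2026): Pragmatic deeply debiased ML. arXiv:2611.33069.

de Haan, L., and Stadtmüller, U. (1996): Generalized regular variation of second order. *Journal of the Australian Mathematical Society, Series A* 61, 381–395.

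Gaïffas, S. (2005): Convergence rates for pointwise curve estimation with a degenerate design. *Mathematical Methods of Statistics* 14, 1–27.

Giné, E., and Nickl, R. (2010): Confidence bands in density estimation. *Annals of Statistics* 38, 1122–1170.

Gomes, M. I., and Martins, M. J. (2002): "Asymptotically unbiased" estimators of the tail index based on external estimation of the second order parameter. *Extremes* 5, 5–31.

Härdle, W., and Marron, J. S. (1991): Bootstrap simultaneous error bars for nonparametric regression. *Annals of Statistics* 19, 778–796.

Lepski, O. V. (1990): On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications* 35, 454–466.

Picard, D., and Tribouley, K. (2000): Adaptive confidence interval for pointwise curve estimation. *Annals of Statistics* 28, 298–335.

Schennach, S. M. (2020): A bias bound approach to non-parametric inference. *Review of Economic Studies* 87, 2439–2472.

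van den Dries, L. (1998): *Tame Topology and O-minimal Structures*. Cambridge University Press.

van den Dries, L., Macintyre, A., and Marker, D. (1994): The elementary theory of restricted analytic fields with exponentiation. *Annals of Mathematics* 140, 183–205.

# Appendix

For a nonrandom radius $r$, let $\mathcal G(r)$ be the $\sigma$-field generated by all the regressors and by the responses $y_i$ with $i\notin I(r)$. A sequence of nonrandom finite sets $R_n\subset(0,b]$ is called *regular* if

$$\#R_n=O(\log n)\qquad\text{and}\qquad\sum_{r\in R_n}\frac1{nm(r)}\to0.$$

By regular variation and the choice of $b$, both $m(b)$ and $A(b)$ are $n^{o(1)}$. The constants $W$ and $V$ are defined in Lemmas B.1 and B.3.

## A Proofs of the Main Results

### A.1 Proof of Theorem 3.1

For large $n$ we have $h\log n\le b^2$. The selected weights are then $\mathcal G(h\log n)$-measurable and supported on $I(h\log n)$. By construction,

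$$1-\eta\le\frac{\|a\|}{\|w\|}\le1+\eta,\qquad \max_i|a_i|\le\max_i|w_i|+\eta N(h)^{-1/8}\|w\|.$$

Together with Lemma B.1(iii), this gives (2.3a). By Lemma B.4, both conclusions follow once (2.3b) is verified.

In case (i), $\Psi$ is continuous and $\Psi(0)=0$. We can therefore fix a power of two $\lambda_0$ such that

$$WV^{-1/2}\sup_{|u|\le1/\lambda_0}|\Psi(u)|<\eta.$$

By Lemma B.3(i)–(ii), the window $\lambda_0h$ meets the selection criterion wpa1. Hence, wpa1, $\psi$ is included and the selected $\lambda$ belongs to the finite set $\{1,2,4,\dots,\lambda_0\}$. For each such $\lambda$, regular variation gives $\sqrt{nm(\lambda h)}A(\lambda h)=O(1)$. Lemma B.3(iii) now yields (2.3b).

In case (ii), $a$ reproduces $\mathcal P$. With $r=h\log n$, the Cauchy–Schwarz inequality gives

$$\frac{|\sum_ia_ig(x_i)-g(x)|}{\|a\|}\le\sqrt{N(r)}\max_{i\in I(r)}|g(x_i)-g(x)-\pi(x_i-x)|.\tag{A.1}$$

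The right side is $o_p(1)$ by (3.2), since $\mathbb EN(r)=nm(r)$. ∎

### A.2 Proof of Corollary 3.1

Assumption 2(i) holds with $m(r)\asymp r$ and $\nu$ uniform on $[-1,1]$, $[0,1]$ or $[-1,0]$.

If $g^{(p+1)}(x)\ne0$, Taylor's theorem gives Assumption 3 with $A(r)=r^{p+1}$ and $\Psi(u)=g^{(p+1)}(x)u^{p+1}/(p+1)!$. Case (i) of Theorem 3.1 applies.

Otherwise, the remainder of the Taylor polynomial of degree $p$ is $O(|t-x|^{p+1+\kappa})$ for some $\kappa>0$. At the radius $h\log n$, the left side of (3.2) is then $O(h^\kappa(\log n)^{p+3/2+\kappa})\to0$. Case (ii) applies. ∎

### A.3 Proof of Theorem 3.2

*Step 1: the target index.* Under Assumption 3, put $s_j:=\sqrt{nm(r_j)}A(r_j)$ and $j_n:=\min\{j\ge0:s_j\le1\}$, so that $h^\circ=r_{j_n}$. In the flat case, put $j_n:=0$. Since $r_0\to0$, we have, uniformly in $j\ge0$,

$$\frac{m(r_j)}{m(r_{j+1})}\to2^\gamma,\qquad \frac{s_j}{s_{j+1}}\to2^{\beta+\gamma/2},\tag{A.2}$$

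where the second limit applies under Assumption 3. In that case, fix $\vartheta\in(1,2^{\beta+\gamma/2})$.

We have $nm(r_{j_n})\to\infty$. When $j_n=0$ this is assumed. When $j_n>0$ it follows from $nm(r_{j_n-1})>A(r_{j_n-1})^{-2}$ and (A.2). Because $m(r_j)$ decreases geometrically, $j_n=O(\log n)$, and $\{r_j:j\le j_n+2Q+1\}$ is regular for each fixed integer $Q$.

*Step 2: the shell statistics.* Write $t_j=\mu_j+\xi_j$, where $\mu_j$ is obtained by replacing $y_i$ with $g(x_i)$. Both $\mu_j$ and $\hat\sigma$ are $\mathcal G(r_0)$-measurable, and $\hat\sigma\xrightarrow{p}\sigma(x)$ by Lemma B.4. The shells are disjoint. Given $\mathcal G(r_0)$, the $\xi_j$ are therefore independent, with mean zero and variance at most $\sigma^2(x)+o(1)$.

In the flat case, $\max_j|\mu_j|=o_p(1)$ as in (A.1), because $\tilde\psi^{(j)}$ is orthogonal to $\mathcal P$.

Under Assumption 3, let $M_j$ be the residual projection on shell $j$, and let $\Psi_j:=(\Psi(u_i(r_j)))_{i\in J_j}$. Lemmas B.1 and B.2 give, uniformly in $j\le j_n+2Q$,

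$$\frac{\|M_j\Psi_j\|^2}{nm(r_j)}\xrightarrow{p}V_{\mathbb A}:=\min_{\pi\in\mathcal P}\int_{\mathbb A}(\Psi-\pi)^2d\nu>0,\qquad \Big\|\frac{\tilde\psi^{(j)}}{A(b)}-M_j\Psi_j\Big\|=o_p\big(\sqrt{nm(r_j)}\big).$$

On the shell, $g(x_i)$ equals a polynomial plus $A(r_j)\Psi(u_i(r_j))$, up to an error of at most $A(r_j)\delta(r_j)$. Hence, uniformly over the same range,

$$\mu_j=s_j\big(V_{\mathbb A}^{1/2}+o_p(1)\big).\tag{A.3}$$

*Step 3: tightness of $\hat\jmath-j_n$.* Take $Q$ large. For $0\le j\le j_n-Q$ we have $s_j\ge\vartheta^{j_n-1-j}$. By (A.3) and Chebyshev's inequality given $\mathcal G(r_0)$,

$$\mathbb P(\hat\jmath\le j_n-Q)\le C\sum_{l\ge Q-1}\vartheta^{-2l}+o(1),$$

where $C$ does not depend on $Q$. In the flat case this event is empty.

For $j_n+Q<j\le j_n+2Q$ we have $s_j\le\vartheta^{-Q}$ under Assumption 3. In either case, wpa1, $|\mu_j|\le\sigma(x)/4$ for all these $j$. Chebyshev's inequality then gives $\mathbb P(|t_j|>2\hat\sigma\,|\,\mathcal G(r_0))\le1/2$. By conditional independence,

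$$\mathbb P(\hat\jmath>j_n+2Q)\le2^{-Q}+o(1).$$

Thus $\hat\jmath-j_n=O_p(1)$.

*Step 4: coverage.* Fix an integer $l$. Let $CI_l$ be the interval with the nonrandom choice $h=\rho=\rho_l:=r_{\max(j_n+l,0)+1}$, and write $N:=N(\rho_l)$.

Since $\sum_ia_i=1$, we have $\|a\|\ge N^{-1/2}\ge\|w\|/W$ wpa1. Therefore $\|c\|\le(1+W)\|a\|$ and

$$\frac{\max_i|a_i|}{\|a\|}\le WN^{-1/2}+(1+W)N^{-1/8},$$

which gives (2.3a). In the flat case, (2.3b) follows from (A.1) with $r=r_0$. Under Assumption 3 it follows from Lemma B.3(iii), because $\sqrt{nm(\rho_l)}A(\rho_l)=O(1)$ by (A.2). Lemma B.4 gives

$$\mathbb P\big(g(x)\in CI_l\,|\,\mathcal G(\rho_l)\big)\xrightarrow{p}1-\alpha.$$

The event $\{\hat\jmath=j_n+l\}$ belongs to $\mathcal G(\rho_l)$, and on it $\widetilde{CI}_{ad}=CI_l$. Consequently,

$$\mathbb P\big(g(x)\in\widetilde{CI}_{ad},\ \hat\jmath=j_n+l\big)=(1-\alpha)\,\mathbb P(\hat\jmath=j_n+l)+o(1).$$

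Sum over $|l|\le2Q$, and let first $n$ and then $Q$ tend to infinity. Step 3 gives the coverage claim.

*Step 5: length.* Under Assumption 3, Lemma B.3(ii) with $\lambda=1$ gives $N^{-1/2}\le\|a\|=O_p(N^{-1/2})$ for each $l$. Also, $N/(nm(h^\circ))$ and its reciprocal are $O_p(1)$. The length claim follows from Lemma B.4 and Step 3. ∎

### A.4 Proof of Corollary 3.2

We use the following facts (van den Dries, 1998, Chapters 3 and 7). On a sufficiently small interval $(0,t_0)$, a definable function is twice continuously differentiable, monotone and of constant sign. In particular, it has a limit in $[-\infty,\infty]$ at zero. Derivatives, sums, products, quotients and maxima of definable functions are definable.

Let $x$ be an interior point, and put

$$G_\pm(t):=g(x\pm t)-g(x),\qquad E:=\frac{G_++G_-}2,\qquad A(t):=\max\{t^2|G_+''(t)|,\ t^2|G_-''(t)|,\ |E(t)|\}.$$

Second differences over $[t/2,t]$ and $[t,2t]$ show that $G_\pm''=O(t^{\kappa-2})$ at some point of each of these intervals. By monotonicity the same bound holds at $t$. Hence $A(t)=O(t^\kappa)$.

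If $A$ vanishes near zero, then $g$ is affine near $x$ and so is flat. Otherwise $tA'(t)/A(t)$ has a limit $\beta$. Then $\log A(t)/\log t\to\beta$, so $\beta\in[\kappa,\infty]$.

Suppose $\beta=\infty$. Then $A(t)=O(t^M)$ for every $M$. Integrating twice gives $G_\pm(t)=d_\pm t+O(t^M)$ for constants $d_\pm$, and the bound on $E$ gives $d_-=-d_+$. Thus $g$ is flat at the radii $n^{-\epsilon}$.

Suppose $\beta<\infty$. Then $A$ is regularly varying with index $\beta$, and $A(rv)\le v^{\beta/2}A(r)$ for small $r$ and $v\in(0,1]$. The limits $\ell_\pm:=\lim t^2G_\pm''(t)/A(t)$ and $\ell_0:=\lim E(t)/A(t)$ exist and are not all zero. For $u\in[0,1]$,

$$G_\pm(ru)-uG_\pm(r)=-\int_0^1\{\min(u,v)-uv\}\,r^2G_\pm''(rv)\,dv.$$

Indeed, both sides are continuous, vanish at $0$ and $1$, and have the same second derivative.

The factor in braces lies in $[0,v]$. Moreover, $r^2G_\pm''(rv)/A(r)$ converges to $\ell_\pm v^{\beta-2}$ and is bounded in absolute value by $v^{\beta/2-2}$. Dominated convergence gives (3.1), uniformly in $u$, with

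$$\pi_r(u)=\frac{G_+(r)-G_-(r)}2\,u,\qquad \Psi(u)=\ell_0|u|+\ell_{\operatorname{sgn}u}F(|u|),$$

where $F''(v)=v^{\beta-2}$ and $F(0)=F(1)=0$. This $\Psi$ is not affine on $\mathbb A$, so Assumption 3 holds.

At a left endpoint, omit $G_-$ and $E$ and take $\pi_r(u)=uG_+(r)$. A right endpoint is symmetric. In every case Theorem 3.2 applies. ∎

### A.5 Proof of Theorem 3.3

Let $\mathbb P_g$ be the law of the sample of size $n$. Pinsker's inequality and a direct calculation give, for bounded $\chi$,

$$\mathrm{TV}(\mathbb P_{g+\chi},\mathbb P_g)\le\frac12\Big(n\int_0^1\chi^2\Big)^{1/2},\qquad \mathbb E_g\Big(\frac{d\mathbb P_{g+\chi}}{d\mathbb P_g}\Big)^2=\Big(\int_0^1e^{\chi^2}\Big)^n.\tag{A.4}$$

The class $\mathcal F_\zeta$ is closed in the supremum norm. It consists of the continuous $g$ for which $g(t)-(1-\zeta)t^2/2$ and $(1+\zeta)t^2/2-g(t)$ are both convex.

**Part (i).** Let $g\in\mathcal F_\zeta$ have a second derivative that is continuous on $(0,1]$ and regularly varying with index zero. Taylor's formula with integral remainder gives Assumption 3 with $A(r)=r^2g''(r)$ and $\Psi(u)=u^2/2$. By Lemma B.1,

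$$B_n=C_K\,g''(h)+o_p(1),\qquad C_K:=\frac{k_2^2-k_1k_3}{2(k_0k_2-k_1^2)},\qquad k_l:=\int_0^1u^lK(u)du.\tag{A.5}$$

The Cauchy–Schwarz inequality gives $C_K<0$.

Suppose that a consistent $\hat B_n$ exists. Define

$$\varphi_j(s):=\max\{0,\min(1,2-|s|/j)\},\qquad \chi_{j,n}(t):=\zeta\int_t^1(v-t)\,\varphi_j\big(\log(v/h_n)\big)\,dv.$$

The function $\chi_{j,n}$ is supported on $[0,e^{2j}h_n]$ and bounded by $e^{4j}h_n^2$. Its second derivative is supported on $[e^{-2j}h_n,e^{2j}h_n]$.

Start from $g_0(t)=t^2/2$ and $n_0=1$. Suppose that $g_{j-1}\in\mathcal F_\zeta$ has been constructed, with $g_{j-1}''$ continuous and equal to one near zero. By (A.5), $\hat B_n\xrightarrow{p}C_K$ under $g_{j-1}$. For fixed $j$, the second moment in (A.4) with $\chi=\chi_{j,n}$ is bounded in $n$. By the Cauchy–Schwarz inequality, $\hat B_n\xrightarrow{p}C_K$ also under $g_{j-1}+\chi_{j,n}$.

We can therefore choose $n_j>n_{j-1}$ so large that $g_j:=g_{j-1}+\chi_{j,n_j}$ satisfies:

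- $\mathbb P_{g_j}(|\hat B_{n_j}-C_K|>1/j)\le1/j$;
- $g_{j-1}''=1$ on $(0,e^{2j}h_{n_j}]\subset(0,1)$;
- $\sup|\chi_{j,n_j}|\le2^{-j}/n_{j-1}$.

The uniform limit $g$ of the $g_j$ belongs to $\mathcal F_\zeta$, and

$$g''(t)=1+\zeta\sum_j\varphi_j\big(\log(t/h_{n_j})\big),$$

with at most one nonzero term at each $t$. As a function of $\log t$, the $j$th term has Lipschitz constant $\zeta/j$. Hence $g''$ is regularly varying with index zero, and $g$ obeys Assumption 3.

By (A.5), $B_{n_j}\xrightarrow{p}(1+\zeta)C_K$ under $g$. However, $\sup|g-g_j|\le1/n_j$, so (A.4) gives $\hat B_{n_j}\xrightarrow{p}C_K$ under $g$. This contradicts consistency.

**Part (ii).** *Step 1: a function at which coverage converges locally uniformly.* For fixed $n$, the laws $\mathbb P_g$ are mutually absolutely continuous. Let $\Theta$ be the set of real numbers that are atoms of an endpoint of some $CI_n$. It is countable and does not depend on $g$.

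The set $\mathcal F':=\{g\in\mathcal F_\zeta:g(0)\notin\Theta\}$ is a nonempty $G_\delta$ subset of a complete metric space, and hence a Baire space. On $\mathcal F'$, the map $p_n(g):=\mathbb P_g(g(0)\in CI_n)$ is continuous. This follows from (A.4) and the fact that $g(0)$ is almost surely not an endpoint.

For each integer $l\geq1$, the closed sets

$$E_{N,l}:=\{g\in\mathcal F':|p_n(g)-(1-\alpha)|\le1/l\text{ for all }n\ge N\},\qquad N\ge1,$$

cover $\mathcal F'$. The union of their interiors is therefore open and dense. Choose $g$ in the intersection of these unions over $l$. Then

$$g_n\in\mathcal F',\quad \sup|g_n-g|\to0\qquad\Longrightarrow\qquad p_n(g_n)\to1-\alpha.\tag{A.6}$$

*Step 2: local modifications.* Fix $D>0$ and $\kappa\in[-\zeta/2,\zeta/2]$. Let $g_n\in\mathcal F_\zeta$ agree with $g$ on $[Dh,1]$ and have second derivative $1+\kappa$ on $(0,Dh)$. Then

$$\Xi_n(v):=\frac{(g-g_n)(hv)}{h^2}=\int_v^D(t-v)\{g''(ht)-1-\kappa\}\,dt,\qquad v\in[0,D].$$

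The value $\theta_n(\kappa):=g_n(0)$ is affine in $\kappa$, with slope $D^2h^2/2$. For all but countably many $\kappa$, it lies outside $\Theta$ for every $n$. For these $\kappa$ we claim that

$$\mathbb P_g\big(\theta_n(\kappa)\in CI_n\big)\to1-\alpha.\tag{A.7}$$

The $\Xi_n$ are uniformly bounded and uniformly Lipschitz. It therefore suffices to prove (A.7) along subsequences on which $\Xi_n\to\Xi$ uniformly. Given $\epsilon>0$, choose a smooth $\varphi$ with compact support in $(0,D)$ and $\int_0^D(\varphi-\Xi)^2<\epsilon^2$. Put

$$g_{n,s}(t):=g_n(t)+sh^2\varphi(t/h),\qquad F_n(s):=\mathbb P_{g_{n,s}}\big(\theta_n(\kappa)\in CI_n\big).$$

If $|s|\sup|\varphi''|\le\zeta/2$, then $g_{n,s}\in\mathcal F'$ and $g_{n,s}(0)=\theta_n(\kappa)$. By (A.6), $F_n(s)\to1-\alpha$ for all real $s$ near zero.

*Step 3: analytic continuation.* Let $U_n:=h^2\sum_i\varphi(x_i/h)(y_i-g_n(x_i))$ and $V_n:=h^4\sum_i\varphi^2(x_i/h)$. Then

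$$F_n(s)=\mathbb E_{g_n}\Big[\mathbb I_{\{\theta_n(\kappa)\in CI_n\}}\exp\big(sU_n-s^2V_n/2\big)\Big].$$

This formula extends $F_n$ to an entire function. Conditioning on the regressors gives

$$|F_n(s)|\le\mathbb E\exp\big((\operatorname{Im}s)^2V_n/2\big)\le\Big\{1+Dh\big(e^{|s|^2h^4\sup\varphi^2/2}-1\big)\Big\}^n.$$

Since $nh^5=1$, this bound is uniform in $n$ on compact sets. Vitali's convergence theorem yields $F_n(1)\to1-\alpha$. By (A.4), $\limsup_n\mathrm{TV}(\mathbb P_{g_{n,1}},\mathbb P_g)\le\epsilon/2$. As $\epsilon$ is arbitrary, (A.7) follows.

*Step 4: length.* Let $\Lambda_n\in[0,1]$ be the fraction of $\kappa\in[-\zeta/2,\zeta/2]$ for which $\theta_n(\kappa)\in CI_n$. By (A.7), Fubini's theorem and bounded convergence, $\mathbb E_g\Lambda_n\to1-\alpha$. Hence

$$\liminf_n\mathbb P_g\big(\Lambda_n\ge(1-\alpha)/2\big)\ge(1-\alpha)/2.$$

Finally, $\Delta(CI_n)\ge\Lambda_n\zeta D^2h^2/2$. The function $g$ does not depend on $D$, which is arbitrary. ∎

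### A.6 Proof of Corollary 4.1

The preceding arguments apply unchanged to the observations on either side. For a side that uses the data-driven bandwidth, first fix the offset $l$ as in Step 4 of Section A.3.

Condition on all the regressors and on the responses outside the two nonrandom windows. The statistics

$$\frac{\sum_ia_i^{(s)}y_i-g_s(x)}{\sigma_s(x)\|a^{(s)}\|},\qquad s=0,1,$$

are then independent, and each is asymptotically standard normal by the proof of Lemma B.4. The standardized difference is a linear combination of them, with conditionally fixed coefficients whose squares sum to one. It is therefore asymptotically standard normal as well.

Each variance estimate is ratio-consistent, and so is their sum. The conditional coverage thus tends to $1-\alpha$ in probability. The events specifying the stopping indices belong to the conditioning $\sigma$-field, so we can sum over the offsets as in Section A.3. ∎

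## B Auxiliary Results

**Lemma B.1** *Let Assumption 2 hold.*

*(i) Spheres centered at zero are $\nu$-null, and $0\in\operatorname{supp}\nu$. The matrices $\int ZZ'd\nu$ and $\int_{\mathbb A}ZZ'd\nu$ are nonsingular.*

*(ii) If $R_n$ is regular and $\phi$ is bounded and $\nu$-a.e. continuous, then*

$$\max_{r\in R_n}\Big|\frac1{nm(r)}\sum_{i\in I(r)}\phi(u_i(r))-\int\phi\,d\nu\Big|\xrightarrow{p}0.$$

*For $r=b$, the same limit holds with the sum restricted to $P$.*

*(iii) There is a constant $W$ with the following property. If $h\le b$ and $nm(h)\to\infty$, then wpa1*

$$\max_i|w_i|\le W/N(h),\qquad \sum_i|w_i|\le W,\qquad N(h)^{-1/2}\le\|w\|\le WN(h)^{-1/2}.$$

*Proof.* (i) Regular variation of $m$ gives $\nu(|u|\le t)=t^\gamma$ for $t\in(0,1]$. This proves the first two claims. For continuous $\phi$, weak convergence then gives

$$\int_{|u|\le t}\phi(u/t)\,d\nu=t^\gamma\int\phi\,d\nu.$$

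Hence, for each nonzero $v\in\operatorname{supp}\nu$, the support contains the segment $\{sv/|v|:0<s<1\}$. A polynomial that vanishes $\nu$-a.e. on $\mathbb A$ vanishes on a subinterval of each such segment, and therefore on all of $\operatorname{supp}\nu$. If it belongs to $\mathcal P$, it is zero by Assumption 2(ii).

(ii) The means converge uniformly over $r\le b$, by weak convergence. The variance at radius $r$ is at most $\sup\phi^2/(nm(r))$. Chebyshev's inequality and a union bound give the first claim. The second follows because $nm(b)\to\infty$ and $m(b^2)/m(b)\to0$.

(iii) By (ii), the kernel-weighted design matrix divided by $N(h)$ converges to $\int KZZ'd\nu$. This gives the bound on $\max_i|w_i|$, and hence the other upper bounds. The lower bound follows from $\sum_iw_i=1$. ∎

**Lemma B.2** *Let Assumptions 1–3 hold. There is a random $\hat\pi\in\mathcal P_0$ such that*

$$\hat\Psi/A(b)=\Psi-\hat\pi+D_n+\Upsilon_n\quad\text{on }\mathbb B,$$

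*where $\sup|D_n|=O_p(1)$. For every regular $R_n$,*

$$\max_{r\in R_n}\frac1{N(r)}\sum_{i\in I(r)}D_n(u_i(r))^2=o_p(1),\qquad \max_{r\in R_n}\frac1{N(r)}\sum_{i\in I(r)}\Upsilon_n(u_i(r))^2=o_p(n^{-1/3}).$$

*Proof.* For $i\in P$, write $u_i=u_i(b)$. Then

$$y_i=g(x)+\pi_b(u_i)+A(b)\{\Psi(u_i)+\delta_i\}+\varepsilon_i,\qquad|\delta_i|\le\delta(b).$$

The normalized design matrix of the pilot regression has a nonsingular limit, and $A(b)\sqrt{\#P}\xrightarrow{p}\infty$. Therefore

$$\hat e_i/A(b)=F(u_i)-\hat\pi_0+\delta_i+\varepsilon_i/A(b),\qquad F:=\Psi-\hat\pi,$$

where the constant $\hat\pi_0$ and the coefficients of $\hat\pi\in\mathcal P_0$ are $O_p(1)$. The constant cancels in $\hat\Psi$, and $F(0)=0$.

Let $\bar\varepsilon(u)$ be the average error over the $k$ neighbors of $u$. Set $\Upsilon_n(u):=\{\bar\varepsilon(u)-\bar\varepsilon(0)\}/A(b)$, and let $D_n$ be the remainder in the stated decomposition.

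Uniformly in $u$,

$$\mathbb E[\Upsilon_n(u)^2|x_1,\dots,x_n]\le\frac{C}{kA(b)^2}=n^{-1/2+o(1)}.$$

Bound the maximum over $R_n$ by a sum of $O(\log n)$ terms and apply Markov's inequality. This gives the claim for $\Upsilon_n$.

Next, let $d_k(u)$ be the distance from $u$ to its $k$th neighbor, and let $\omega$ be the modulus of continuity of $F$ on $\mathbb B$. Then

$$|D_n(u)|\le2\delta(b)+\omega(d_k(u))+\omega(d_k(0)),\qquad\omega(t)\le\omega_\Psi(t)+O_p(1)\,t,$$

where $\omega_\Psi$ is the modulus of $\Psi$. In particular, $\sup|D_n|=O_p(1)$.

Given $\epsilon>0$, cover $\operatorname{supp}\nu$ by finitely many open balls of radius $\epsilon$ centered in it. Since $k=o(nm(b))$, Lemma B.1(ii) shows that each ball contains more than $k$ pilot points wpa1. On that event,

$$d_k(u)\le\operatorname{dist}(u,\operatorname{supp}\nu)+2\epsilon\qquad\text{for all }u.$$

Recall that $0\in\operatorname{supp}\nu$. It follows that $|D_n|\le2\delta(b)+2\omega(3\epsilon)$ within distance $\epsilon$ of $\operatorname{supp}\nu$.

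By Lemma B.1(ii), applied to the distance function, the fraction of the $u_i(r)$, $i\in I(r)$, that lie farther away tends to zero uniformly over $R_n$. Letting $\epsilon\downarrow0$ completes the proof. ∎

**Lemma B.3** *Let Assumptions 1–3 hold, and put $V:=\min_{\pi\in\mathcal P}\int(\Psi-\pi)^2d\nu>0$. Let $h$ be nonrandom with $nm(h)\to\infty$, and let $\rho=\lambda h\le b^2$ for a fixed $\lambda\ge1$. Then:*

*(i) $\rho$ is admissible wpa1;*

*(ii) $\|c\|/\|w\|\le WV^{-1/2}\sup_{|u|\le1/\lambda}|\Psi(u)|+o_p(1)$;*

*(iii) $\{\sum_ia_ig(x_i)-g(x)\}/\|a\|=o_p\big(\sqrt{nm(\rho)}A(\rho)\big)$.*

*Proof.* Write $N:=N(\rho)$ and $u_i:=u_i(\rho)$. Let $R_i:=D_n(u_i)+\Upsilon_n(u_i)$, so that $\|R\|=o_p(\sqrt N)$ by Lemma B.2.

(i) The vector $\tilde\psi/A(b)$ is the residual from regressing $\Psi(u_i)+R_i$ on $Z(u_i)$. By Lemma B.1, the coefficients of this regression are $O_p(1)$, and

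$$\frac{\|\tilde\psi\|^2}{A(b)^2N}\xrightarrow{p}V.\tag{B.1}$$

Lemma B.2 also gives $\max_i|\Upsilon_n(u_i)|=o_p(\sqrt Nn^{-1/6})$. Hence

$$\frac{\max_i|\tilde\psi_i|}{\|\tilde\psi\|}=O_p(N^{-1/2})+o_p(n^{-1/6})=o_p\big(N(h)^{-1/8}\big).$$

(ii) The weights $w$ annihilate $\mathcal P_0$ and vanish unless $|u_i|\le1/\lambda$. Also, $\|w\|\sqrt N=O_p(1)$. Thus

$$\frac{|\sum_iw_i\psi_i|}{A(b)}\le W\sup_{|u|\le1/\lambda}|\Psi(u)|+\|w\|\|R\|=W\sup_{|u|\le1/\lambda}|\Psi(u)|+o_p(1).$$

By (3.3), $\|c\|=|\sum_iw_i\psi_i|/\|\tilde\psi\|$. The claim follows from (B.1) and $\|w\|\sqrt N\ge1$.

(iii) On the admissible event, $a$ reproduces $\mathcal P$ and $\sum_ia_i\psi_i=0$. Hence $\sum_ia_i\Psi(u_i)=-\sum_ia_iR_i$. By (3.1) and the Cauchy–Schwarz inequality,

$$\Big|\sum_ia_ig(x_i)-g(x)\Big|\le A(\rho)\|a\|\big\{\|R\|+\sqrt N\delta(\rho)\big\}=o_p\big(A(\rho)\|a\|\sqrt N\big).$$

Since $N/(nm(\rho))\xrightarrow{p}1$, this proves the claim. ∎

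**Lemma B.4** *Let Assumptions 1 and 2 hold. Then $\hat\sigma\xrightarrow{p}\sigma(x)$. Further, let $h\le r\le b^2$ be nonrandom with $nm(h)\to\infty$. Let $a$ be $\mathcal G(r)$-measurable and supported on $I(r)$, and suppose that it satisfies (2.3). Then*

$$\frac{\hat v}{\sigma(x)\|a\|}\xrightarrow{p}1,\qquad \mathbb P\Big(\big|\textstyle\sum_ia_iy_i-g(x)\big|\le q_\alpha\hat v\ \Big|\ \mathcal G(r)\Big)\xrightarrow{p}1-\alpha.$$

*Proof.* Given $\mathcal G(r)$, the errors in $I(r)$ are independent and centered, with variances $\sigma^2(x)+o(1)$ uniformly. Put $\varpi_i:=a_i^2/\|a\|^2$, so that $\sum_i\varpi_i=1$ and $\max_i\varpi_i\xrightarrow{p}0$.

The uniform integrability in Assumption 1 gives the conditional Lindeberg condition. Hence the conditional law of $\sum_ia_i\varepsilon_i/(\sigma(x)\|a\|)$ converges to $N(0,1)$ in probability.

For fixed $M$, the sum $\sum_i\varpi_i\varepsilon_i^2\mathbb I_{\{|\varepsilon_i|\le M\}}$ has conditional variance at most $M^4\max_i\varpi_i$. The omitted part has a conditional mean that is uniformly small for large $M$. Therefore $\sum_i\varpi_i\varepsilon_i^2\xrightarrow{p}\sigma^2(x)$.

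By Lemma B.1(iii) and continuity of $g$,

$$|\hat g_n(x)-g(x)|\le W\max_{i\in I(h)}|g(x_i)-g(x)|+O_p(\|w\|)=o_p(1).$$

Thus $\max_{i\in I(r)}|\hat\varepsilon_i-\varepsilon_i|=o_p(1)$. The triangle inequality in the $\varpi$-weighted norm gives the claim for $\hat v$. The coverage claim follows from (2.3b).

Finally, Lemma B.1 and continuity of $g$ show that the coefficients of the pilot regression converge to $(g(x),0,\dots,0)'$. Hence $\max_{i\in P}|\hat e_i-\varepsilon_i|=o_p(1)$. The same truncation argument, with equal weights on $P$ and conditionally on the regressors, gives $\hat\sigma^2\xrightarrow{p}\sigma^2(x)$. ∎
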